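# Asymptotically Tight Bayesian Bounds Without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted versions of the Bayesian Cramér-Rao bound (BCRB) approach the expected Cramér-Rao bound (ECRB). Their asymptotic tightness rests on regularity conditions, which fail under singular Fisher information, ambiguities, or non-smooth densities. This paper removes those conditions. We require only that the joint density have a closed form, built from arithmetic operations, exponentials, logarithms, and analytic functions on compact sets. For every such model and every η > 0, we obtain a closed-form, integration-free lower bound within a factor 1+η of the minimum mean-squared error (MMSE), simultaneously for all signal-to-noise ratios (SNRs) and design parameters. In any closed-form asymptotic regime, the bound can be chosen to be asymptotically attained. Hence the MMSE always obeys an exact asymptotic law. The main tool is a new integration theorem: integrals of nonnegative closed-form functions have closed forms up to a factor 1+η, uniformly in their parameters. The uniform result extends to general losses and adaptive sensing. As an application, the MMSE for one, two, and three randomly placed sources in direction-of-arrival (DOA) estimation is asymptotically proportional to SNR⁻¹, SNR^(−3/4), and SNR^(−1/2), respectively.

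## I. Introduction

A lower bound on the mean-squared error (MSE) is useful for benchmarking and design to the extent that it follows the MMSE. Aharon and Tabrikian [1] singled out the problem of finding a simple Bayesian bound that holds for all estimators and is attained asymptotically. The BCRB [2] does not have the second property. They addressed this by choosing a weight in the Bobrovsky–Mayer-Wolf–Zakai class [3] for which the bound approaches the ECRB. Related weights appear in [4], [5], and optimized or augmented bounds in [6]–[8].

This solves the problem when the MMSE is itself asymptotic to the ECRB. In many basic models it is not. For example, the ECRB is infinite for two sources with independent random directions. Bounds with observation-dependent weights [9] can be tighter, but they retain an integration over the observations. Particular non-regular problems have been treated through limit experiments [10], and [11] studies the Bayes risk for a cluster of point sources of given small width. To our knowledge, it was not known whether the MMSE of a general analytic model in Gaussian noise has an asymptotic law at all. Some hypothesis is necessary, since for the Cantor prior the product of the SNR and the MMSE oscillates [12].

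The closest general results concern single integrals. Watanabe's theory [13] gives power-logarithm asymptotics for marginal likelihoods of singular analytic models. Integrals of subanalytic functions are described exactly in [14], [15], but the resulting class contains neither Gaussian densities nor general quotients, and the MMSE involves both. For classes containing the exponential, Karpinski and Macintyre [16] approximate volumes with a small additive error, which gives no information on a risk that tends to zero. Kaiser [17] treats the convergence of one-dimensional integrals. We obtain a small relative error in any dimension. Our proof adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank [18] to functions with parameters, using model-theoretic results from [19]–[21].

Our contributions are the following:

- A uniform integration theorem for closed-form functions (Theorem 1 and Proposition 2).
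- A closed-form matrix bound and a closed-form estimator whose MSE is within 1+η of it at all operating points (Theorem 3).
- An asymptotically attained closed-form bound, with no smoothness or identifiability assumption (Theorem 4).
- An extension to general losses and adaptive sensing (Theorem 7).
- High-SNR laws for multiple-source DOA estimation (Proposition 8).

We estimate $\boldsymbol\theta\in\mathbb R^M$ from $\mathbf x\in\mathbb R^N$. The operating point $p\in\mathcal P\subseteq\mathbb R^d$ collects known quantities, such as the SNR, sensor positions, and prior hyperparameters. The MMSE matrix is $\mathbf M(p)$, its trace is $\mathrm{mmse}(p)$, and $\preceq$ is the positive-semidefinite order. We write $a\sim b$ when $a/b\to1$. In estimates, $c$ and $C$ are positive constants that may change between occurrences.

Section II describes the difficulty and the class of models. Section III constructs the bound and proves its tightness. Adaptive sensing is treated in Section IV, examples in Section V, and conclusions in Section VI.

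## II. Background and Motivation

### A. The MMSE

If $f$ is the joint density, the MMSE of a scalar $g(\boldsymbol\theta)$ is

$$
M_g=\int\frac{\frac12\iint (g(\boldsymbol\theta)-g(\boldsymbol\theta'))^2f(\mathbf x,\boldsymbol\theta)f(\mathbf x,\boldsymbol\theta')\,d\boldsymbol\theta\, d\boldsymbol\theta'}{\int f(\mathbf x,\boldsymbol\theta)\,d\boldsymbol\theta}\,d\mathbf x. \tag{1}
$$

In regular problems, Laplace's method reduces (1) to the ECRB. In other problems, (1) is dominated by rare observations with non-Gaussian posteriors, and these observations move with the SNR. The inner integrals must then be approximated with a small relative error, uniformly in $(\mathbf x,p)$.

In the applications we also use a standard two-point inequality. If $S$ is a volume-preserving injection on a set $E$, then

$$
\mathrm{mmse}\ge\frac14\int_E\|S\boldsymbol\theta-\boldsymbol\theta\|^2\int\min\{f(\mathbf x,\boldsymbol\theta),f(\mathbf x,S\boldsymbol\theta)\}\,d\mathbf x\,d\boldsymbol\theta. \tag{2}
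$$

This follows by adding the risks over $E$ and $SE$, since $\|\mathbf a-\boldsymbol\theta\|^2+\|\mathbf a-S\boldsymbol\theta\|^2\ge\frac12\|S\boldsymbol\theta-\boldsymbol\theta\|^2$.

### B. Closed-Form Models

An *expression* is built in finitely many steps from variables and real constants. The allowed operations are arithmetic, exp, log, and functions analytic near a cube $[-1,1]^k$, set to zero outside the cube. A set is *closed-form* if it is a finite Boolean combination of inequalities between expressions. A function is *closed-form* if its domain splits into finitely many closed-form sets, on each of which it equals an expression or $\pm\infty$.

By [19], these are exactly the sets and functions definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. We use the following known facts [19], [20].

- **F1)** Anything defined from closed-form objects by logical connectives and quantifiers over the reals is closed-form. This includes infima, limits, derivatives, and inverse functions.
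- **F2)** A closed-form subset of $\mathbb R$ is a finite union of points and intervals, whose number is bounded in a closed-form family. Closed-form functions are piecewise $C^k$ for each $k$. In one variable they are piecewise monotone.
- **F3)** From a closed-form family of nonempty sets, one can select elements by a closed-form function.

Functions definable without exp and log are called (globally) *subanalytic*, and satisfy the same facts within their own class. Integration is absent from F1. For example, the gamma function is not closed-form [22].

Our only assumptions on the model are:

- **C1)** The joint density equals a closed-form function $f(\mathbf x,\boldsymbol\theta,p)$, up to a normalizing factor depending only on $p$.
- **C2)** $\mathrm E\|\boldsymbol\theta\|^2<\infty$ for every $p\in\mathcal P$.

Gaussian, Laplace, Student, beta, and uniform laws are allowed, as are discontinuous signals and steering vectors of arrays with bounded aperture. All three examples of [1] are covered. After reduction to their gamma, Gaussian, or nonsingular Wishart sufficient statistics, the sample size can also be a coordinate of $p$.

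## III. The Proposed Bound

Subsection III-A introduces a substitute for integration. Subsections III-B and III-C use it to obtain uniform tightness and asymptotic attainability.

### A. A Class of Integration-Free Bounds

Let $h(t,p)\in[0,\infty]$ be closed-form, with $t\in\mathbb R$, and let primes denote derivatives in $t$. For fixed $p$, a *test primitive of order $m$* on an open interval is a $C^1$ function $G$ satisfying $0<G'\le h<\infty$ and having the form

$$
G=R\qquad\text{or}\qquad G=\gamma\log|R|. \tag{3}
$$

Here $\gamma\in\mathbb R$, and $R$ is a ratio of real polynomials of degree at most $m$ in $t,h,h',\dots,h^{(m)}$. Only the derivatives that occur in $R$ need exist. Define

$$
\mathcal I_m[h](p)=\sup\sum_i\big(G_i(\beta_i-)-G_i(\alpha_i+)\big),
$$

where the supremum is over at most $m$ disjoint intervals $(\alpha_i,\beta_i)$ carrying test primitives $G_i$ of order $m$. Set $\mathcal I_m[h]=\infty$ if $h=\infty$ on an interval.

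The supremum involves finitely many real variables, so $\mathcal I_m[h]$ is closed-form by F1. Also, $\mathcal I_m[h]\le\int h\,dt$. For a normalized density we therefore have the class of bounds

$$
\mathrm{mmse}(p)\ \ge\ \mathcal I_{\mathbf x}\Big[\inf_{\mathbf a}\ \mathcal I_{\boldsymbol\theta}\big[\|\mathbf a-\boldsymbol\theta\|^2f\big]\Big], \tag{4}
$$

where one operator $\mathcal I_m$, of any order, is applied for each coordinate. The next theorem shows that fixed finite orders suffice over all of $\mathcal P$.

**Theorem 1 (Uniform integration).** *For every closed-form $h$ and every $\eta>0$, there is an $m$ with the following property. For every $p$, the set $\{t:0<h(t,p)<\infty\}$ is the union of a finite set and at most $m$ disjoint open intervals, each carrying a test primitive $G$ of order $m$ with $h\le(1+\eta)G'$. In particular, $\int h\,dt\le(1+\eta)\mathcal I_m[h]$ for all $p$.*

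*Proof.* See Appendix I. ∎

**Proposition 2 (Multiple integrals).** *Let $h:\mathbb R^n\times\mathcal P\to[0,\infty]$ be closed-form and $\eta>0$. There is a closed-form $F:\mathcal P\to[0,\infty]$ with*

$$
F(p)\le\int h(\mathbf t,p)\,d\mathbf t\le(1+\eta)F(p).
$$

*There are also closed-form functions $T(w,p)\in\mathbb R^n$ and $\psi(w,p)\in[1,1+\eta]$ such that, whenever $F(p)<\infty$,*

$$
\int\varphi(\mathbf t)h(\mathbf t,p)\,d\mathbf t=F(p)\int_{(0,1)^n}\varphi(T(w,p))\,\psi(w,p)\,dw \tag{5}
$$

*for every bounded Borel function $\varphi$.*

*Proof.* Let $n=1$. Put $F=\infty$ if $h=\infty$ on an interval. Otherwise, use F3 to select the intervals and primitives of Theorem 1 in closed form. Let $\Delta_i$ be the increment of $G_i$, and put $F=\sum_i\Delta_i$. If $0<F<\infty$, define on the $i$th interval

$$
w(t)=\frac1F\Big(\sum_{j<i}\Delta_j+G_i(t)-G_i(\alpha_i+)\Big).
$$

This is a bijection onto $(0,1)$ minus a finite set. Let $T$ be its inverse, and let $\psi=h/G_i'$ evaluated at $T(w)$. Then (5) is a change of variables. Set $T=0$ and $\psi=1$ wherever they are still undefined.

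For $n>1$, apply this to the last coordinate, with the others as parameters, to get $F_1,T_1,\psi_1$. Apply the induction hypothesis to $F_1$. If the resulting $F$ is finite, then $F_1$ is finite almost everywhere. Fubini's theorem gives (5), with the two maps composed and the two weights multiplied. The factor becomes $(1+\eta)^2$, and $\eta$ is arbitrary. ∎

### B. Tightness at All Operating Points

**Theorem 3 (Uniform tightness).** *Under C1 and C2, for every $\eta>0$ there are a closed-form matrix $\mathbf B(p)$ and a closed-form estimator $\hat{\boldsymbol\theta}(\mathbf x,p)$ such that*

$$
\mathbf B(p)\preceq\mathbf M(p)\preceq\mathbf{MSE}(\hat{\boldsymbol\theta})\preceq(1+\eta)\mathbf B(p)\qquad\text{for all }p\in\mathcal P.
$$

*Proof.* It suffices to obtain a fixed power of $1+\eta$. Let $g(\boldsymbol\theta,p)$ be closed-form with finite second moment. Then $M_g$ equals the right side of (1) divided by $Z=\iint f$. Apply Proposition 2 four times:

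1. to the denominator in (1), with parameters $(\mathbf x,p)$, giving $F_1,\psi_1$;
2. to the numerator, giving $F_2,\psi_2$;
3. to $\int (F_2/F_1)\,d\mathbf x$, giving $F_3,T,\psi_3$;
4. to $Z$, giving $F_4,\psi_4$.

In step 3 the ratio is set to zero where $F_1\in\{0,\infty\}$ or $F_2=\infty$. Such observations have probability zero. Since $M_g<\infty$, we have $F_3<\infty$. Suppressing $p$, (5) gives

$$
M_g=A\,\Phi,\qquad A=\frac{F_3}{F_4},\qquad
\Phi=\frac{1}{\int\psi_4}\int\psi_3(w)\,\frac{\int\psi_2(w'',T(w))\,dw''}{\int\psi_1(w',T(w))\,dw'}\,dw. \tag{6}
$$

Here $A$ is closed-form, all integrals in $\Phi$ are over unit cubes, and $(1+\eta)^{-2}\le\Phi\le(1+\eta)^2$.

Take $g=\mathbf v^T\boldsymbol\theta$, treating $\mathbf v$ as another parameter. With $\kappa=(1+\eta)^4$, we get a closed-form $b$ such that $b(\mathbf v,p)\le\mathbf v^T\mathbf M\mathbf v\le\kappa b(\mathbf v,p)$. The symmetric matrices $\mathbf Q$ satisfying $b\le\mathbf v^T\mathbf Q\mathbf v\le\kappa b$ for all $\mathbf v$ form a closed-form family of sets. Each set is nonempty, because it contains $\mathbf M(p)$. Select $\mathbf Q(p)$ by F3 and put $\mathbf B=\mathbf Q/\kappa$. Then $\mathbf B\preceq\mathbf M\preceq\kappa^2\mathbf B$.

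For the estimator, Proposition 2 gives a closed-form $H$, also depending on $(\mathbf x,p)$, with

$$
H(\mathbf a,\mathbf v)\le J(\mathbf a,\mathbf v):=\int(\mathbf v^T(\mathbf a-\boldsymbol\theta))^2f\,d\boldsymbol\theta\le(1+\eta)H(\mathbf a,\mathbf v).
$$

Consider the vectors $\hat{\mathbf a}$ satisfying $H(\hat{\mathbf a},\mathbf v)\le(1+\eta)H(\mathbf a,\mathbf v)$ for all $\mathbf a,\mathbf v$. Almost surely the posterior mean $\mathbf a_0$ is one of them. Select such a vector $\hat{\boldsymbol\theta}$ by F3, and use zero if none exists. Then $J(\hat{\boldsymbol\theta},\mathbf v)\le(1+\eta)^2J(\mathbf a_0,\mathbf v)$. Integration over $\mathbf x$ gives $\mathbf{MSE}(\hat{\boldsymbol\theta})\preceq(1+\eta)^2\mathbf M$. ∎

On a compact set where $\mathbf M$ is continuous, polynomial approximation would supply such a bound. The force of Theorem 3 is that $\mathcal P$ need not be compact. One finite formula covers all joint limits, for example the SNR growing while two sensors merge and the prior degenerates.

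The threshold SNR inherits this property. Write $p=(s,q)$, with SNR $s$ and design $q$, and let $r(s,q)>0$ be a closed-form reference error. Define $s_\alpha(q)=\sup\{s:\mathrm{mmse}>\alpha r\}$. Then $\sup\{s:\operatorname{tr}\mathbf B>\alpha r\}$ is a closed-form function of the design, and it lies between $s_{(1+\eta)\alpha}(q)$ and $s_\alpha(q)$.

### C. Asymptotic Attainability

An *asymptotic regime* is a closed-form path $p(s)$, $s\ge1$. Usually $s$ is the SNR or the sample size.

**Theorem 4 (Asymptotically tight bound).** *Assume C1 and C2. For every asymptotic regime and $0<\eta\le1$, there are closed-form $\mathbf B_*(s)$ and $\epsilon(s)\le\eta$ such that*

$$
\mathbf B_*(s)\preceq\mathbf M(s)\preceq(1+\epsilon(s))\mathbf B_*(s)\quad\text{for all }s,\qquad\lim_{s\to\infty}\epsilon(s)=0.
$$

*Proof.* Consider (6) along the path. Denote by $\chi_i(\cdot,s)$ the four functions $\psi_1(w',T(w))$, $\psi_2(w'',T(w))$, $\psi_3$, and $\psi_4$. They are closed-form functions on fixed unit cubes, with values in $[1,2]$. By F2 and F1, they have closed-form pointwise limits $\chi_i(\cdot,\infty)$. Substituting the limits into (6) defines a number $\Phi_\infty$. All denominators are at least one, so

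$$
|\Phi(s)-\Phi_\infty|\le C\sum_{i=1}^4\|\chi_i(\cdot,s)-\chi_i(\cdot,\infty)\|_{L^1}.
$$

The right side tends to zero by dominated convergence. By Proposition 2, it is within a factor of two of a closed-form function. Thus $\Phi(s)\to\Phi_\infty$ with a closed-form error bound tending to zero.

Take $\mathbf B$ from Theorem 3. Since a joint density exists, $\mathbf M$ is positive definite, and hence so is $\mathbf B$. The matrix $\mathbf N=\mathbf B^{-1/2}\mathbf M\mathbf B^{-1/2}$ satisfies $\mathbf I\preceq\mathbf N\preceq2\mathbf I$. For a fixed vector $\mathbf e$, we have $\mathbf e^T\mathbf N\mathbf e=M_g=A\Phi$ with $g=\mathbf e^T\mathbf B^{-1/2}\boldsymbol\theta$. Here $A$ is bounded and closed-form, so it too converges with a closed-form error bound. By polarization,

$$
\|\mathbf N(s)-\mathbf N_\infty\|\le\delta(s)
$$

for a constant matrix $\mathbf N_\infty\succeq\mathbf I$ and a closed-form $\delta(s)\to0$. Where $\delta\le\eta/3$, put

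$$
\mathbf B_*=\mathbf B^{1/2}(\mathbf N_\infty-\delta\mathbf I)\mathbf B^{1/2},\qquad\epsilon=3\delta.
$$

The required inequalities follow from $(1+\delta)/(1-\delta)\le1+3\delta$. Elsewhere put $\mathbf B_*=\mathbf B$ and $\epsilon=\eta$. ∎

**Corollary 5 (Exact asymptotic law).** *For every positive closed-form $r(s)$, the ratio $\mathrm{mmse}(s)/r(s)$ has a limit in $[0,\infty]$. In particular, $c\,r\le\mathrm{mmse}\le C\,r$ for large $s$ implies $\mathrm{mmse}\sim C_0r$ with $0<C_0<\infty$.*

*Proof.* We have $\mathrm{mmse}\sim\operatorname{tr}\mathbf B_*$, and $\operatorname{tr}\mathbf B_*/r$ is eventually monotone by F2. ∎

For analytic signals in Gaussian noise, the form of the law can be narrowed down.

**Proposition 6 (Rational slope).** *Let $\mathbf x=\boldsymbol\mu(\boldsymbol\theta)+s^{-1/2}\mathbf z$, where $\mathbf z$ is independent standard Gaussian noise. Suppose that $\boldsymbol\theta$ lies in a compact box, and that $\boldsymbol\mu$ and the prior density are bounded and subanalytic. Then*

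$$
\mathrm{mmse}(s)\sim s^{-\lambda}\ell(s),
$$

*where $\lambda\in[0,1]$ is rational and $\ell$ is closed-form, with $c\le\ell(s)\le(\log s)^C$ for large $s$.*

*Proof.* See Appendix II. ∎

## IV. Extension to Adaptive Sensing

One motivation in [1] is the use of bounds as criteria in cognitive systems. Consider a system with a fixed number $n$ of stages. At stage $i$ it chooses an action $u_i$ from the past data and then observes $\mathbf x_i$. Its final decision is $u_{n+1}$. Assume that the nonempty action sets, the prior density, the conditional observation densities, and the loss $\Lambda\ge0$ are closed-form. Let $R^*(p)$ be the infimum of the expected loss over all measurable policies.

**Theorem 7 (Adaptive bound).** *For every $\eta>0$ there is a closed-form $B$ with $B\le R^*\le(1+\eta)B$ on $\mathcal P$. Wherever $R^*>0$, a closed-form policy has risk at most $(1+\eta)B$.*

*Proof.* Let $f$ be the product of the prior and conditional densities. Using Proposition 2 and F1, define closed-form functions backward in $i$ by

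$$
H_n\le\int\Lambda f\,d\boldsymbol\theta\le(1+\eta)H_n,\qquad B_i=\inf_{u_{i+1}}H_i,\qquad H_{i-1}\le\int B_i\,d\mathbf x_i\le(1+\eta)H_{i-1}.
$$

Successive integration shows that every policy has risk at least $B_0(p)$.

Let $\phi_i$ be the standard Gaussian density in $(\mathbf x_1,\dots,\mathbf x_i)$, with $\phi_0=1$. For $\tau>0$, select $u_{i+1}$ by F3 so that $H_i\le B_i+\tau\phi_i$. Since $\int\phi_i\,d\mathbf x_i=\phi_{i-1}$, successive integration bounds the risk of this policy by

$$
(1+\eta)^{n+1}\big(B_0+(n+1)\tau\big).
$$

Letting $\tau\to0$ bounds $R^*$. Taking $\tau=\eta B_0$ gives the policy when $0<B_0<\infty$, and any policy will do when $B_0=\infty$. Finally, decrease $\eta$. ∎

## V. Examples

In this section $s$ is the SNR and $\sigma=s^{-1/2}$.

### A. DOA Estimation with Several Sources

Consider the multiple-source version of the array model in [1]:

$$
\mathbf X=\mathbf A(\boldsymbol\theta)\mathbf S+\sigma\mathbf V,\qquad[\mathbf A]_{nk}=e^{i\pi n\sin\theta_k},\quad n=0,\dots,N_a-1.
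$$

The matrices $\mathbf S\in\mathbb C^{K\times N_s}$ and $\mathbf V\in\mathbb C^{N_a\times N_s}$ have independent standard complex Gaussian entries. Independently of them, the $K$ directions are drawn independently and uniformly from $[-\theta_0,\theta_0]$, where $\theta_0<\pi/2$. The vector $\boldsymbol\theta$ lists them in increasing order.

The likelihood is smooth and symmetric in the directions. Hence the Fisher information for a small separation $\Delta$ is $O(\Delta^2)$, and the ECRB is infinite for $K\ge2$.

**Proposition 8 (DOA laws).** *Let $N_a\ge K+1$ and $N_s\ge\max(K,2)$. As $s\to\infty$,*

$$
\mathrm{mmse}\sim\begin{cases}C_1s^{-1},&K=1,\\ C_2s^{-3/4},&K=2,\\ C_3s^{-1/2},&K=3,\end{cases}
$$

*with $0<C_K<\infty$. For $K\ge4$, $\mathrm{mmse}\sim s^{-1/2}\ell(s)$, where $\ell$ is closed-form and $c\le\ell(s)\le C(\log s)^{K-2}$.*

*Proof.* See Appendix III. ∎

Adding sensors or snapshots therefore does not improve the exponents. For two sources, the rate comes from separations of order $\sqrt\sigma$. For three or more, it comes from an ambiguity: with probability of order $\sigma$ two sources merge, and the data do not determine which visible source is the double one.

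### B. A Fractional Power of the Logarithm

The leading terms in [13], [14] contain only integer powers of the logarithm. The MMSE requires a larger scale. Let $\theta$ be uniform on $[0,1]\cup[2,3]$ and $\mathbf x=\boldsymbol\mu(\theta)+\sigma\mathbf z$. Take $\boldsymbol\mu=(\theta^2,0)$ on the first interval and $\boldsymbol\mu=(0,\theta-2)$ on the second.

**Proposition 9.** *In this model, $\mathrm{mmse}\sim\sqrt{2\log(s)/s}$.*

*Proof.* Put $L=\log(1/\sigma)$, so that the claim is $\mathrm{mmse}\sim2\sigma\sqrt L$.

For the upper bound, choose the second interval if $x_2>\sigma\sqrt L$ and $x_1<2\sigma\sqrt L$, and the first otherwise. Estimate by $2+x_2$ or $\sqrt{x_1}$, respectively, after clipping the coordinate to $[0,1]$. Correct choices contribute $O(\sigma)$ to the MSE. Wrongly choosing the second interval has probability $O(\sigma^{1/2}L^{1/4})e^{-L/2}=o(\sigma\sqrt L)$. Wrongly choosing the first has probability $(\frac12+o(1))\sigma\sqrt L$, with conditional MSE at most $4+o(1)$.

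For the lower bound, fix $0<\eta<1$ and $r>0$. Suppose that $0\le\theta-2\le(1-\eta)\sigma\sqrt L$ and $\|\mathbf z\|\le r$. The integral of $\exp(-\|\mathbf x-\boldsymbol\mu\|^2/2\sigma^2)$ over $[0,\sqrt\sigma]$ is at least

$$
c\sqrt\sigma\exp\!\big(-((1-\eta)\sqrt L+r)^2/2\big),
$$

which is much larger than $\sigma$. Its integral outside any fixed neighborhood of zero is $O(\sigma)$. The posterior mean therefore tends to zero, and its squared error tends to four. Now let $\eta\to0$ and $r\to\infty$. ∎

## VI. Conclusion

Every closed-form Bayesian model with finite second moments has a closed-form MSE bound that is valid at all SNRs, uniformly close to the MMSE, and asymptotically attained. Singularities and ambiguities change the asymptotic law, but they cannot prevent it from existing.

The result has limits. We give no estimate of the orders needed in (4), so the formulas may be long. For models definable without parameters in the real exponential field, the adequacy of an order is a first-order sentence, so suitable orders can be found by search if Schanuel's conjecture holds [23]. The dimensions are fixed, so growing samples are covered only through sufficient statistics. We have also not evaluated the constants in Proposition 8, or decided whether its logarithmic allowance for $K\ge4$ is needed.

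## Appendix I: Proof of Theorem 1

**Step 1: Reduction to one point.** Consider all functions $G(t,p)$ of the form (3), of any order, whose coefficients are closed-form functions of $p$. Let $U_G$ be the set of $(t,p)$ such that $G(\cdot,p)$ is $C^1$ near $t$ and $1\le h/G'\le1+\eta$.

It suffices to cover $\{0<h<\infty\}$ by finitely many sets $U_G$ and finitely many closed-form graphs $t=c(p)$. Indeed, F2 then splits each fiber into a bounded number of points and intervals, with each interval inside one $U_G$.

Suppose that no finite cover exists. By the compactness theorem of first-order logic, some elementary extension $\mathbb R^*$ of $\mathbb R_{\rm an,exp}$ contains a point $(t,p)$ with $0<h(t,p)<\infty$ that lies in none of these sets or graphs. Define the fields

$$
\mathbb K=\{c(p):c\text{ closed-form}\},\qquad\mathbb L=\{a(t,p):a\text{ closed-form}\}.
$$

Then $\mathbb R\subseteq\mathbb K\subseteq\mathbb L$ and $t\notin\mathbb K$. By F1 and F2, the fiber over $p$ of a closed-form set is a finite union of points of $\mathbb K$ and intervals with endpoints in $\mathbb K\cup\{\pm\infty\}$. This gives the following principle.

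**(P)** A closed-form property that holds at $(t,p)$ holds at $(\tau,p)$ for all $\tau$ in an open interval containing both $t$ and a point of $\mathbb K$.

Consequently, differentiation in $t$ is a well-defined derivation $a\mapsto a'$ of $\mathbb L$, whose kernel is $\mathbb K$. We write $h$ for $h(t,p)$, and $a^\dagger=a'/a$.

In this appendix, $a=O(b)$ means that $|a|\le k|b|$ for some ordinary integer $k$. We write $a\asymp b$ if also $b=O(a)$, and $a\ll b$ if $k|a|<|b|$ for every such $k$. Call a nonzero $a\in\mathbb L$ *new* if no $c\in\mathbb K$ satisfies $a\asymp c$.

**Step 2: A field of finite rank.** At $(t,p)$, the function $h$ equals an expression. Let $z_1=t$, and let $z_2,\dots,z_n$ be the values of the exponentials and logarithms in that expression, listed from the inside out. Let $\mathbb E_j$ be the closure of $\mathbb K\cup\{z_1,\dots,z_j\}$ under subanalytic functions. Then $h\in\mathbb E_n$.

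Each $\mathbb E_j$ is closed under differentiation. To see this, assume inductively that $z_1',\dots,z_j'\in\mathbb E_j$, starting from $z_1'=1$. Choose a maximal subtuple $\mathbf z$ of $(z_1,\dots,z_j)$ that is independent over $\mathbb K$ for subanalytic closure. Every element of $\mathbb E_j$ equals $\varphi(\mathbf z)$, with $\varphi$ subanalytic over $\mathbb K$. By independence and cell decomposition, $\varphi$ is $C^1$ near $\mathbf z$. Its partial derivatives are subanalytic, so the chain rule gives $(\varphi(\mathbf z))'\in\mathbb E_j$. Next, $z_{j+1}$ is $e^w$ or $\log w$ for some $w\in\mathbb E_j$. Its derivative, $z_{j+1}w'$ or $w'/w$, lies in $\mathbb E_{j+1}$. This completes the induction.

Hence the differential field $\mathbb D=\mathbb K(t,h,h',h'',\dots)$ is contained in $\mathbb E_n$.

We now use the valuation inequality for subanalytic functions ([19, Sec. 3], [21, Sec. 5]). It states that adjoining $n$ elements to a model of the theory of $\mathbb R_{\rm an}$ increases the rational rank of its group of $\asymp$-classes by at most $n$. Thus, for any nonzero $a_0,\dots,a_n\in\mathbb E_n$, there are integers $k_i$, not all zero, and $c\in\mathbb K$ with

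$$
\prod_{i=0}^na_i^{k_i}\asymp c. \tag{7}
$$

**Step 3: Bounded elements vary slowly.** We claim that, for $a,u\in\mathbb L$,

$$
a\text{ new and }u=O(1)\quad\Longrightarrow\quad u'\ll a^\dagger. \tag{8}
$$

Since $a\notin\mathbb K$, we have $a^\dagger\ne0$. If (8) fails, then $|u|\le k$ and $0<|a^\dagger|\le k|u'|$ for some integer $k$. By (P), these inequalities hold, with $a$ nonzero and both functions $C^1$, on an interval containing $t$ and some $t_0\in\mathbb K$. Cauchy's mean value theorem, which transfers to $\mathbb R^*$, gives

$$
\big|\log|a(t)|-\log|a(t_0)|\big|\le k|u(t)-u(t_0)|\le2k^2.
$$

Thus $a\asymp a(t_0)\in\mathbb K$, a contradiction.

**Step 4: There is a slowest new element.** As $a$ ranges over the new elements of $\mathbb D$, the elements $a^\dagger$ fall into at most $n$ classes under $\asymp$. Otherwise, take new elements with $a_0^\dagger\ll\dots\ll a_n^\dagger$. By (7), $u=c^{-1}\prod_i a_i^{k_i}\asymp1$. Then

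$$
u'=u\sum_ik_ia_i^\dagger\asymp a_j^\dagger,
$$

where $j$ is the largest index with $k_j\ne0$. This contradicts (8).

**Step 5: Construction of the primitive.** We find $G$ of the form (3) with $G'\asymp h$. If $h\asymp c\in\mathbb K$, take $G=ct$.

Otherwise $\mathbb D$ has new elements. By Step 4, choose a new $a\in\mathbb D$ whose $a^\dagger$ is in the smallest class, and put $b=h/a^\dagger\in\mathbb D$. There are two cases.

- If $b\asymp c\in\mathbb K$, take $G=c\log|a|$. Then $G'=ca^\dagger\asymp h$.
- If $b$ is new, then $u=a^\dagger/b^\dagger=O(1)$ by the choice of $a$. Take $G=bu\in\mathbb D$. By (8),
$$G'=b(a^\dagger+u')\asymp ba^\dagger=h.$$

In every case, $h/G'$ is infinitesimally close to a nonzero real number. After multiplying $G$ by a real constant, this ratio is infinitesimally close to $1+\eta/2$. The coefficients of $G$ lie in $\mathbb K$, so they are closed-form functions of $p$. Therefore $(t,p)\in U_G$, contrary to Step 1. ∎

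## Appendix II: Proof of Proposition 6

Let $\Omega$ be the box, $f_{\boldsymbol\theta}$ the prior density, and $\sigma=s^{-1/2}$. Define

$$
U(\delta)=\int\min_{\mathbf a\in\Omega}\int\|\boldsymbol\theta-\mathbf a\|^2\,\mathbb 1\{\|\mathbf x-\boldsymbol\mu(\boldsymbol\theta)\|\le\delta\}f_{\boldsymbol\theta}(\boldsymbol\theta)\,d\boldsymbol\theta\,d\mathbf x.
$$

The MMSE is the same expression with the noise density in place of the indicator. That density is at least $c\sigma^{-N}$ within radius $\sigma$, and at most $\sigma^{-N}$ everywhere. Its mass outside radius $\sigma\log(1/\sigma)$ is $O(\sigma^D)$ for every $D$. Hence

$$
c\,\sigma^{-N}U(\sigma)\le\mathrm{mmse}\le\sigma^{-N}U\big(\sigma\log(1/\sigma)\big)+O(\sigma^D). \tag{9}
$$

For a function $0\le h\le C$ on an interval of length at most $C$, put $h^*=\sup_{y>0}y\,|\{h>y\}|$. Integrating the lengths of the level sets gives

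$$
h^*\le\int h\le h^*\log(C/y_0)+Cy_0,\qquad0<y_0<C.
$$

By F1 and F2, the operation $h\mapsto h^*$ preserves subanalytic families. Substitute it for each of the $M+N$ one-dimensional integrations in $U$, and call the result $W(\delta)$. Then $W$ is subanalytic. Taking $y_0=\delta^D$ gives, for every $D$ and small $\delta$,

$$
W(\delta)\le U(\delta)\le C_D\big[(\log(1/\delta))^{M+N}W(\delta)+\delta^D\big]. \tag{10}
$$

On some small ball, $\boldsymbol\mu$ is Lipschitz and the prior density is bounded below. Applying (2) there, with a translation of length $\sigma$, gives $\mathrm{mmse}\ge c\sigma^2$. So $W$ does not vanish identically near zero. By Puiseux expansion, $W(\delta)\sim c\delta^\gamma$ with $\gamma$ rational.

Put $\lambda=(\gamma-N)/2$. By (9) and (10), $c\le s^\lambda\,\mathrm{mmse}\le(\log s)^C$. Since $c/s\le\mathrm{mmse}\le C$, we have $0\le\lambda\le1$. Theorem 4 finishes the proof, with $\ell=s^\lambda\operatorname{tr}\mathbf B_*$. ∎

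## Appendix III: Proof of Proposition 8

The model satisfies C1 and C2. By Theorem 4 and Corollary 5, it suffices to bound the MMSE up to constant factors.

**Lower bounds.** Given $\boldsymbol\theta$, the snapshots are Gaussian with covariance $\mathbf A\mathbf A^H+\sigma^2\mathbf I$. Suppose that each steering vector of one configuration is within $O(\sigma)$ of a bounded linear combination of those of another, and conversely. Then each covariance is at most a constant times the other, so the two data densities have overlap bounded below. We apply (2) to the following volume-preserving maps, away from the ends of the prior interval.

- For $K=1$, shift the direction by $\sigma$. This gives $c\sigma^2$.
- For $K=2$, take $\sqrt\sigma\le\theta_2-\theta_1\le2\sqrt\sigma$ and shift both directions by $\sqrt\sigma$. Linear interpolation or extrapolation of the steering vector has error $O(\sigma)$. This gives $c\sigma^{3/2}$.
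- For $K\ge3$, let $u_1<\dots<u_{K-1}$ range over fixed separated intervals, and let $0<t<\sigma$. Map $(u_1,u_1+t,u_2,\dots)$ to $(u_1,u_2,u_2+t,\dots)$. The displacement is bounded below, which gives $c\sigma$.

**Upper bounds.** Let $(\tilde{\boldsymbol\theta},\tilde{\mathbf S},\tilde{\mathbf V})$ be a conditionally independent copy of $(\boldsymbol\theta,\mathbf S,\mathbf V)$ given $\mathbf X$. Then $\mathrm{mmse}=\frac12\mathrm E\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|^2$ and

$$
\mathbf A\mathbf S-\tilde{\mathbf A}\tilde{\mathbf S}=\sigma(\tilde{\mathbf V}-\mathbf V).
$$

As in Prony's method, combine the first $K+1$ rows using the coefficients of $\prod_l(z-e^{i\pi\sin\tilde\theta_l})$. These coefficients are bounded and annihilate $\tilde{\mathbf A}$. The map $\theta\mapsto e^{i\pi\sin\theta}$ is bi-Lipschitz on $[-\theta_0,\theta_0]$, so

$$
\prod_l|\theta_k-\tilde\theta_l|\le C\sigma\,\frac{\|\mathbf V\|+\|\tilde{\mathbf V}\|}{s_{\min}(\mathbf S)}\quad\text{for all }k,
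$$

where $s_{\min}$ is the smallest singular value.

Put $\rho=1+\|\mathbf V\|^5+s_{\min}(\mathbf S)^{-5/4}$, which is independent of $\boldsymbol\theta$, and define $\tilde\rho$ likewise. Let $q$ and $\tilde q$ be the monic polynomials with roots $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$. On the event $\rho\ge\tilde\rho$, Young's inequality, applied to the last display and its symmetric counterpart, gives

$$
|\tilde q(\theta_k)|\le\delta,\qquad|q(\tilde\theta_k)|\le\delta,\qquad\delta=C\sigma\rho. \tag{11}
$$

Let $P=\min_k\prod_{l\ne k}|\theta_k-\theta_l|$ and $w=\theta_K-\theta_1$. By partial fractions,

$$
\frac{\tilde q(z)}{q(z)}-1=\sum_k\frac{\tilde q(\theta_k)}{q'(\theta_k)(z-\theta_k)}.
$$

This has modulus at most $1/2$ outside the discs of radius $2K\delta/P$ centered at the $\theta_k$. By Rouché's theorem, each component of their union contains equally many roots of $q$ and $\tilde q$. The second inequality in (11) also places each $\tilde\theta_k$ within $\delta^{1/K}$ of a root of $q$. Therefore

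$$
\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|\le CD,\qquad D=\min\{1,\ \delta/P,\ w+\delta^{1/K}\}.
$$

By exchangeability, $\mathrm{mmse}\le\mathrm E\big[\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|^2\,\mathbb 1\{\rho\ge\tilde\rho\}\big]\le C\,\mathrm ED^2$. We first average over $\boldsymbol\theta$ with $\delta$ fixed. The following bounds are trivial for $\delta>1$, so let $\delta\le1$.

- For $K=1$, $P=1$ and $D^2\le\delta^2$.
- For $K=2$, $P=w$. Splitting at $w=\sqrt\delta$ gives $\mathrm E_{\boldsymbol\theta}D^2\le C\delta^{3/2}$.
- For $K=3$, let $v$ be the smaller gap. Then $P\ge vw/2$, and $(v,w)$ has a bounded density. The region $w\le\delta^{1/3}$ contributes $O(\delta^{4/3})$. Elsewhere, use $\int_0^\infty\min\{w,\delta/(vw)\}^2dv=2\delta$. Thus $\mathrm E_{\boldsymbol\theta}D^2\le C\delta$.
- For $K\ge4$, condition on one unsorted direction. Its distances to the others are independent and bounded, with bounded densities. Hence $\Pr(P\le y)\le Cy\log^{K-2}(2+1/y)$, and
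$$\mathrm E_{\boldsymbol\theta}D^2\le\int_0^12t\Pr(P\le\delta/t)\,dt\le C\delta\log^{K-2}(2+1/\delta).$$

It remains to average over $\rho\ge1$. We have $s_{\min}(\mathbf S)^{-2}\le\operatorname{tr}(\mathbf S\mathbf S^H)^{-1}$, and each diagonal entry of this inverse is the reciprocal of a gamma variable of shape $N_s-K+1$. So $\mathrm E\rho^\gamma<\infty$ whenever $5\gamma/4<2(N_s-K+1)$. This covers $\gamma\le3/2$ for $K\ge2$, and $\gamma=2$ for $K=1$. The upper bounds follow. ∎
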